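\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{obs}{Observation}

\def\myparagraph#1{\vspace{4pt}\noindent{\bf #1~~}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\ind}{\mathit{ind}}
\newcommand{\mc}{\operatorname{maxcut}}
\newcommand{\EE}{\mathbb{E}}

\title{Hardness of Loss-Augmented Inference for\\ Average Precision with Many Relevance Grades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retrieval systems can be trained for average precision (\textsc{ap}) through a structured hinge loss, whose evaluation requires loss-augmented inference. For binary labels and the pairwise discriminant function, Mohapatra et al.\ solve this problem in near-linear time, with one algorithm for \textsc{ap}, for the normalized discounted cumulative gain (\textsc{ndcg}) and for every other \textsc{qs}-suitable loss. Many data sets, however, have graded labels, and \textsc{ap} is then averaged over the relevance thresholds. We show that efficient exact inference does not extend to this setting unless $\mathrm{P}=\mathrm{NP}$. When the number $k$ of thresholds is part of the input, it is NP-hard to compute the hinge loss of $n$ samples within an additive error $n^{-\gamma}$, for every fixed $\gamma>0$ and even with equal threshold weights. With general weights, the Exponential Time Hypothesis excludes exact inference in time $2^{o(k)}n^{O(1)}$, whereas time $2^{O(k\log n)}$ suffices. Inference for graded \textsc{ndcg} is an assignment problem, so these results separate the two losses. We also prove that every constant additive error can be achieved in polynomial time, for any number of grades.
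\end{abstract}

\section{Introduction}

A retrieval system is judged by the order in which it returns its samples, and it is natural to train it with a loss that depends on this order. A standard approach minimizes a structured hinge upper bound on the loss \cite{yue}. Each training step then calls for \emph{loss-augmented inference}: finding a ranking that has both a high loss and a high score under the current model. The cost of this step decides which losses can be used.

For binary labels the cost is well understood. With $P$ positive and $N>P$ negative samples, Yue et al.\ \cite{yue} handle the average precision (\textsc{ap}) loss in time $O(PN+N\log N)$. Mohapatra, Rol\'inek, Jawahar, Kolmogorov and Kumar \cite{qs} reduce this to $O(N\log P)$ and give a matching lower bound for comparison based algorithms. Their quicksort flavored method applies to a class of losses that they call \emph{\textsc{qs}-suitable}. It treats \textsc{ap} and the normalized discounted cumulative gain (\textsc{ndcg}) in exactly the same way.

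Relevance, however, often comes in grades. An image may show the same species as the query, or only the same genus or family. The usual extension of \textsc{ap} applies every possible threshold to the grades and takes a weighted mean of the resulting binary values. This gives the graded \textsc{ap} of Robertson et al.\ \cite{gap} and the hierarchical \textsc{ap} of Ramzi et al.\ \cite{hap}, both of whom train with smooth surrogates. There are good reasons to expect efficient exact inference here too. Every term of the mean is \textsc{qs}-suitable, and the positive sets are nested. Moreover, inference for graded \textsc{ndcg} is a linear assignment problem, as in the work of Le and Smola \cite{lesmola}.

We show that this expectation fails, and make three contributions. All of them concern the pairwise discriminant function of \cite{yue,qs}, summed over the pairs with different grades. First, we prove that inference for graded \textsc{ap} is NP-hard when the number of grades is part of the input. This holds with equal weights, with scores of logarithmic length, and with an additive error $n^{-\gamma}$ on $n$ samples for any fixed $\gamma>0$. Second, we show that with general weights the dependence on the number of grades must be exponential, assuming the Exponential Time Hypothesis (ETH). A dynamic program matches this bound up to a factor $O(\log n)$ in the exponent. Third, we give a polynomial time algorithm for every constant additive error. Thus the problem has an additive approximation scheme, but no fully polynomial one unless $\mathrm{P}=\mathrm{NP}$.

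To our knowledge, the only earlier lower bound for loss-augmented inference with \textsc{ap} is the $\Omega(N\log P)$ bound of \cite{qs}. The closest hardness result is due to Luo, Nie and Ma \cite{luo}. They prove a conjecture of Ramaswamy et al.\ \cite{ramaswamy} that maximizing the expected \textsc{ap} over a given distribution of positive sets is NP-hard. That problem is hard because the sets overlap arbitrarily. For nested sets it is solved by sorting, so our reduction needs a different mechanism. Like \cite{luo}, we pad the list to control the reciprocal ranks. We then work with the second order term of \textsc{ap}, which favors equally spaced positive samples, and encode a graph in the competition between the spacings of different thresholds.

\section{Background}

We first extend the framework of \cite{qs} to graded labels, and then describe the loss functions.

\subsection{The Graded Ranking Framework}

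\myparagraph{Input.} We are given $n$ samples. Each sample $x$ has a grade $g(x)\in\{0,\dots,k\}$ and a rational score $s_x$ assigned by the current model. We assume that every grade occurs. The binary setting is $k=1$.

\myparagraph{Output.} A ranking $\bR$ is a total order of the samples. We write $\bR_{x,y}=1$ if $x$ precedes $y$, and $\bR_{x,y}=-1$ if $y$ precedes $x$. The ground truth $\bR^*$ lists the samples by decreasing grade.

\myparagraph{Discriminant Function.} Let $C$ be the number of pairs with $g(x)>g(y)$. The score of a ranking is
\[
F(\bR)=\frac1C\sum_{g(x)>g(y)}\bR_{x,y}\,(s_x-s_y).
\]
For $k=1$ this is the function used in \cite{yue,qs}.

\myparagraph{Loss-Augmented Inference.} For a loss $\Delta$, the structured hinge loss is
\begin{equation}\label{eq:lai}
J=\max_{\bR}\ \Delta(\bR)+F(\bR)-F(\bR^*).
\end{equation}
It is a convex function of the scores. A maximizer is called a most violating ranking, and it provides a subgradient of $J$.

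\subsection{Loss Functions}

\myparagraph{Notation.} The position of $x$ in the ranking is denoted by $\ind(x)$. For $i=1,\dots,k$, let $\calP_i$ consist of the samples in the $i$ highest grades, so that $\calP_1\subset\dots\subset\calP_k$. For $x\in\calP_i$, let $\ind_i(x)$ be its position among the members of $\calP_i$.

\myparagraph{Graded AP Loss.} Given positive rational weights $\omega_1,\dots,\omega_k$ with sum one, we define
\begin{equation}\label{eq:loss}
\Delta(\bR)=1-\sum_{i=1}^k\omega_i\AP_i(\bR),\qquad
\AP_i(\bR)=\frac1{|\calP_i|}\sum_{x\in\calP_i}\frac{\ind_i(x)}{\ind(x)}.
\end{equation}
The measures of \cite{gap,hap} have this form, with their own parametrizations of the weights. As an example, take $k=2$, equal weights, and a ranking whose grades read $(1,2,0,2,1)$. Then
\[
\AP_1=\tfrac12\left(\tfrac12+\tfrac24\right),\qquad
\AP_2=\tfrac14\left(\tfrac11+\tfrac22+\tfrac34+\tfrac45\right),\qquad \Delta\approx0.306.
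\]
Unless stated otherwise, $J$ refers to the loss \eqref{eq:loss}.

\myparagraph{Graded NDCG Loss.} Here $1-\Delta$ is a normalized sum over the samples, in which $x$ contributes a gain determined by $g(x)$ times a discount determined by $\ind(x)$.

\section{Encoding Cuts in Rankings}

The discriminant function can be replaced by a linear function of the positions. Put $\theta_x=2s_x/C$ and
\[
\Psi(\bR)=1-\Delta(\bR)+\sum_x\theta_x\,\ind(x).
\]

\begin{obs}\label{obs:linear}
Suppose that $\Delta$ depends only on the sequence of grades along the ranking. Then $J=J_0-\min_{\bR}\Psi(\bR)$ for a number $J_0$ computable in polynomial time.
\end{obs}

For graded \textsc{ndcg}, minimizing $\Psi$ is a linear assignment problem. In the rest of this section we reduce the maximum cut problem to its minimization for graded \textsc{ap}. We describe the steps here and give complete proofs in the Appendix.

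\subsection{The Nested Spacing Problem}

Let $I$ be a set of \emph{items} and let $T\ge|I|$. A \emph{placement} is an injective map $p\colon I\to\{1,\dots,T\}$. For $S\subseteq I$ and a \emph{spacing} $d$, define the following function of the placement:
\[
Q_d(S)=\sum_{x\in S}p_x^2-d\sum_{\{x,y\}\subseteq S}|p_x-p_y|.
\]
If $p_{(1)}<\dots<p_{(|S|)}$ are the sorted positions of $S$, then
\begin{equation}\label{eq:sorted}
Q_d(S)=\sum_j p_{(j)}^2-d\sum_j(2j-|S|-1)\,p_{(j)}.
\end{equation}
Up to a constant, this is the squared distance from an arithmetic progression of step $d$.

An instance of the \emph{nested spacing problem} consists of sets $S_1\subseteq\dots\subseteq S_k=I$, positive integers $d_1\ge\dots\ge d_k$ and $w_1,\dots,w_k$, and rationals $\sigma_0$ and $\sigma_x$ for $x\in I$. The task is to minimize the energy
\[
E(p)=\sum_{i=1}^k w_i\,Q_{d_i}(S_i)+\sum_{x\in I}\sigma_xp_x+\sigma_0
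\]
over all placements. We call the instance \emph{$M$-bounded} if $T$, $k$ and all $d_i$, $w_i$, $|\sigma_x|$ are at most the integer $M$.

This problem describes graded \textsc{ap} far down the list. After a prefix of length $L$ in which $\calP_i$ has density $1/(2d_i)$, the leading nonlinear part of $\AP_i$ is $L^{-3}Q_{d_i}$. The scores supply the linear terms.

\begin{proposition}\label{prop:embed}
There is an integer constant $c$ with the following property. Take an $M$-bounded instance, and let $L=cM^8$, $w=\sum_iw_i$ and $n\ge L+T$. In time polynomial in $n$ and the length of the instance, we can construct a rational $\kappa$ and $n$ samples with grades $0,\dots,k$ and scores $|s_x|\le n^3$ such that, for the weights $\omega_i=w_i/w$,
\[
\Big|\,\kappa-wL^3J-\min_pE(p)\,\Big|\le1.
\]
\end{proposition}

\subsection{Key Observations for Nested Spacing}

A \emph{term on $S$ with spacing $d$} is the sum of $Q_d(S)$ and an affine function of the placement. We will assemble the energy from terms. Suppose that the items $x_1,x_2,\dots$ of $S$ have targets $\alpha_1<\alpha_2<\cdots$ with consecutive gaps at least $d$. A \emph{run} is a maximal block of targets whose consecutive gaps equal $d$. The numbers
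\[
\beta_j=\alpha_j-d\,(2j-|S|-1)/2
\]
are constant on each run and increase strictly from one run to the next.

\begin{obs}\label{obs:pin}
The term $\Lambda=Q_d(S)-2\sum_j\beta_jp_{x_j}+\sum_j\alpha_j^2$ satisfies
\begin{equation}\label{eq:pin}
\Lambda=\sum_j\big(p_{(j)}-\alpha_j\big)^2+2\sum_j\beta_j\big(p_{(j)}-p_{x_j}\big).
\end{equation}
The second sum is nonnegative. It vanishes if and only if the items of each run precede the items of all later runs.
\end{obs}

This gives us two kinds of binary variable. An item whose target is half way between two integers can use either of them. Two items in the same run can exchange places, however far apart they are.

In our construction, each item has its own integer \emph{home}. Some items are designated as \emph{spins}. Let $S$ be a set containing all spins. A placement is \emph{settled on $S$} if every spin is at its home or one step to the right of it, and the other items of $S$ occupy the set of their homes in some order. The next observation lets us settle new items without restricting the old ones.

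\begin{obs}\label{obs:settle}
Let $S'\subseteq S$ contain all spins, and let the homes of $S$ be at least $d$ apart, where $d\ge3$ is an integer. Define runs by using the homes of $S$ as targets. There is a term $\Pi_d(S',S)$ on $S$ with spacing $d$ which takes nonnegative integer values on the placements settled on $S'$. It vanishes on such a placement if and only if the placement is settled on $S$ and every item of $S\setminus S'$ lies in the run of its own home.
\end{obs}

\subsection{Spins and Arcs}

We draw a subdivision of the input graph with its vertices on a line and its edges on four \emph{pages}, so that no two edges on a page cross. A vertex $a$ is represented by two spins, with displacements $\xi_a,\eta_a\in\{0,1\}$ from their homes. Three auxiliary items enforce $\xi_a+\eta_a=1$. The value $\xi_a$ is the side of the cut that contains $a$.

An edge $e=\{a,b\}$ with $a<b$ is represented by an interval, which we call an \emph{arc}. It starts between the two spins of $a$ and ends between the two spins of $b$, as in Figure~\ref{fig:arc}. We fill the arc with equally spaced items, so that it becomes one run. Two further items can then occupy its ends in either order, which gives a sign $\varepsilon_e=\pm1$. A set that contains only one of these two items couples $\varepsilon_e$ to the total displacement inside the arc. The vertices between $a$ and $b$ contribute a constant to this total, and what remains is $\varepsilon_e(\xi_b-\xi_a)$. Its minimum over the sign is $-1$ if the edge is cut and $0$ otherwise.

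\begin{figure}[h]
\[
\xi_a\quad\Big[\ \ 1-\xi_a\qquad
\underbrace{\xi_{a+1}\quad 1-\xi_{a+1}}_{1}\quad\cdots\quad
\underbrace{\xi_{b-1}\quad 1-\xi_{b-1}}_{1}\qquad
\xi_b\ \ \Big]\quad 1-\xi_b
\]
\caption{\em Displacements of the spins from left to right. The brackets mark the arc of the edge $\{a,b\}$. The total displacement inside it is $b-a+\xi_b-\xi_a$.}
\label{fig:arc}
\end{figure}

At a fixed spacing, runs can only merge as items are added. One spacing therefore serves one page, with inner arcs built before outer ones. Passing to a smaller spacing breaks all the runs apart and makes room for the next page.

\begin{proposition}\label{prop:cut}
Given a loopless multigraph $G$ with $m$ edges, we can construct in polynomial time an $m^{O(1)}$-bounded nested spacing instance with $k=O(m)$ and $\min_pE(p)=-256\,\mc(G)$.
\end{proposition}

\subsection{Computational Complexity}

Together, the two propositions give our main result.

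\begin{theorem}\label{thm:np}
Fix $\gamma>0$, and let the number of grades be part of the input. For the graded \textsc{ap} loss it is NP-hard to compute $J$ within an additive error $n^{-\gamma}$, or to find a ranking within $n^{-\gamma}$ of the optimum in \eqref{eq:lai}. This holds even if all weights equal $1/k$, every score has $O(\log n)$ bits, and at most $n^{\gamma}$ samples have a nonzero grade.
\end{theorem}

A learning algorithm needs only a subgradient, and one might hope to obtain it without solving \eqref{eq:lai}. This is no easier.

\begin{corollary}\label{cor:grad}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm computes an exact subgradient of $J$ with respect to the scores when the number of grades is part of the input, even for equal weights.
\end{corollary}

Since the reduction uses only $O(m)$ nested sets, it also limits the dependence on $k$.

\begin{theorem}\label{thm:eth}
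Assume ETH, and let the weights be part of the input. Then $J$ cannot be computed in time $2^{o(k)}n^{O(1)}$, even if every weight and score has $O(\log n)$ bits.
\end{theorem}

The source of hardness is the numerator $\ind_i(x)$ of the precision, and any positive power of it has the same effect. For fixed rationals $\mu\ge0$ and $\nu>0$, replace $\AP_i$ in \eqref{eq:loss} by
\begin{equation}\label{eq:family}
\frac1{Z_i}\sum_{x\in\calP_i}\frac{\ind_i(x)^{\mu}}{\ind(x)^{\nu}},\qquad
Z_i=\sum_{j=1}^{|\calP_i|}j^{\mu-\nu}.
\end{equation}
The case $\mu=\nu=1$ is \textsc{ap}, and the case $\mu=0$ is \textsc{ndcg} with a polynomial discount.

\begin{theorem}\label{thm:family}
For $k=1$, every loss in this family is \textsc{qs}-suitable. Now let $k$ and the weights be part of the input, and fix $\gamma>0$. Computing $J$ within an additive error $n^{-\gamma}$ takes polynomial time if $\mu=0$, and is NP-hard if $\mu>0$.
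\end{theorem}

\section{Upper Bounds}

We now show how much room the lower bounds leave. In this section, running times omit a factor polynomial in the length of the input. The first algorithm is the direct extension of the binary dynamic program of Song et al.\ \cite{song}.

\begin{proposition}\label{prop:dp}
For the graded \textsc{ap} loss, problem \eqref{eq:lai} can be solved exactly in time $2^{O(k\log n)}$.
\end{proposition}

Hence Theorem~\ref{thm:np} needs an unbounded number of grades, and the exponent in Theorem~\ref{thm:eth} is optimal up to a factor $O(\log n)$. The second algorithm shows that the error in Theorem~\ref{thm:np} cannot be raised to a constant unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:ptas}
Let $0<\epsilon\le1$. For the graded \textsc{ap} loss with any number of grades, any weights and any scores, we can compute in time $n^{O(1/\epsilon)}$ a number in $[J,J+\epsilon]$. Within the same time we obtain a distribution over rankings, which can be sampled efficiently, whose expected objective in \eqref{eq:lai} is at least $J-\epsilon$.
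\end{theorem}

The algorithm enumerates the first $O(1/\epsilon)$ samples of the ranking and solves a convex relaxation for the rest. It then draws a position independently for each sample and sorts by these draws, a rounding method from scheduling \cite{schulz}. In our setting the method preserves the expected position of every sample exactly. This is why the error does not depend on the size of the scores.

\section{Discussion}

With binary labels, \textsc{ap} and \textsc{ndcg} admit the same near-linear inference algorithm. We have shown that with an unbounded number of grades, exact inference is NP-hard for the first, while it remains polynomial for the second. In particular, averaging \textsc{qs}-suitable losses over nested labelings can destroy their tractability. The obstacle concerns high accuracy, since every constant error is attainable. Our results leave open whether graded \textsc{ap} admits exact inference in time $f(k)\,n^{O(1)}$ for some function $f$. Such an algorithm would be useful for the shallow label hierarchies that are common in image retrieval.

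\appendix
\section*{Appendix}

Section~\ref{app:obs} proves the three observations. Section~\ref{app:embed} embeds the nested spacing problem into graded \textsc{ap}, and Section~\ref{app:cut} gives the reduction from maximum cut. The lower bounds are derived in Section~\ref{app:lower} and the upper bounds in Section~\ref{app:upper}.

\section{Proofs of the Observations}\label{app:obs}

\begin{proof}[Proof of Observation~\ref{obs:linear}]
Suppose that $x$ precedes $y$, that they have the same grade, and that $s_x<s_y$. Exchanging them preserves $\Delta$ and decreases $\Psi$. It increases $F$ by $2(s_y-s_x)/C$ for each sample of another grade between them. Both problems may therefore be restricted to rankings in which each grade is sorted by decreasing score. For any ranking, the sum of $s_x-s_y$ over all pairs with $x$ before $y$ is $\sum_xs_x(n+1-2\ind(x))$. So for the restricted rankings,
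\[
C\,F(\bR)=\sum_xs_x\big(n+1-2\ind(x)\big)-\sum_{\{x,y\}:\,g(x)=g(y)}|s_x-s_y|.
\]
Hence $\Delta(\bR)+F(\bR)-F(\bR^*)+\Psi(\bR)$ takes the same explicit value $J_0$ on all of them.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:pin}]
By \eqref{eq:sorted}, $Q_d(S)=\sum_jp_{(j)}^2-2\sum_j(\alpha_j-\beta_j)p_{(j)}$, which gives \eqref{eq:pin}. The second sum is nonnegative by the rearrangement inequality. The positions are distinct, so equality holds exactly when $\beta_i<\beta_j$ implies $p_{x_i}<p_{x_j}$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:settle}]
Take the homes as the targets $\alpha_j$ in Observation~\ref{obs:pin}, and set
\[
\Pi_d(S',S)=\Lambda+2\sum_{x_j\in S'\text{ not a spin}}\beta_j(p_{x_j}-\alpha_j)-\sum_{x_j\text{ a spin}}(p_{x_j}-\alpha_j).
\]
This term is integer valued. The middle sum cancels the linear coefficients of the items of $S'$ that are not spins, so the term is invariant under permuting those items. For a placement settled on $S'$, we may thus assume that each of them is at its own home. The term then equals the right side of \eqref{eq:pin} minus the number of displaced spins.

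A displaced spin is not at any home, so it contributes at least one to the first sum in \eqref{eq:pin}. This proves nonnegativity. Suppose that the value is zero. Then $|p_{(j)}-\alpha_j|=1$ whenever $p_{(j)}$ holds a displaced spin, and $p_{(j)}=\alpha_j$ for all other $j$. As $d\ge3$, whenever $p_{(j)}$ holds a spin, $\alpha_j$ is the home of that spin. The remaining items therefore occupy the remaining homes, and the placement is settled on $S$.

Conversely, for a placement settled on $S$, the first sum equals the number of displaced spins. By Observation~\ref{obs:pin}, the second sum then vanishes exactly when every item of $S\setminus S'$ lies in its own run.
\end{proof}

\section{Embedding into Graded AP}\label{app:embed}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Put $A_i=\lfloor L/(2d_i)\rfloor+i$, so that $0<A_1<\dots<A_k<L$. We use four groups of samples, and specify their scores through $\theta_x=2s_x/C$.
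\begin{itemize}
\item The \emph{prefix} has $L$ samples, with $\theta$-values $2L+1,2L-1,\dots,3$. Exactly $A_i$ of them belong to $\calP_i$. In particular, every grade occurs.
\item Each item $x\in I$ is a sample, which belongs to $\calP_i$ if and only if $x\in S_i$. Its value $\theta_x\in[-1,1]$ is chosen below.
\item There are $T-|I|$ \emph{blanks}, with grade $0$ and $\theta=0$.
\item The \emph{tail} has $n-L-T$ samples, with grade $0$ and $\theta=-3$.
\end{itemize}
All scores are at most $n^3$ in absolute value. If $x$ immediately precedes $y$ and $\theta_y\ge\theta_x+2$, then exchanging them decreases $\Psi$, because $\Delta\in[0,1]$. A minimizer of $\Psi$ therefore starts with the prefix, in decreasing order of $\theta$, and ends with the tail. Such a ranking defines a placement $p_x=\ind(x)-L$, and every placement arises in this way.

Fix $i$, and write $A=A_i$, $d=d_i$, $S=S_i$ and $P=|\calP_i|=A+|S|$. On the rankings above,
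\[
\AP_i=\text{const}+\frac1P\sum_{j=1}^{|S|}\frac{A+j}{L+p_{(j)}}.
\]
For $j\le t\le T$ we have the identity
\[
\frac{A+j}{L+t}=\frac{A+j}{L}-\frac{At}{L^2}-\frac{jt}{L^2}+\frac{At^2}{L^3}
+\frac1{L^3}\left(jt^2-\frac{A+j}{L+t}\,t^3\right),
\]
where the last bracket is at most $M^3$ in absolute value. Also $L/(2d)\le P\le L/(2d)+2M$, which gives
\[
1/P=O(M/L),\qquad A/P=1+O(M^2/L),\qquad L/P=2d+O(M^3/L).
\]
Both $\sum_jp_{(j)}^2$ and $\sum_jjp_{(j)}$ are at most $M^3$. Summing the identity, we obtain
\[
L^3\AP_i=\text{const}-\frac{AL}{P}\sum_{x\in S}p_x+\sum_j\big(p_{(j)}^2-2djp_{(j)}\big)+O(M^6/L).
\]
Let $\lambda_i=AL/P+d(|S|+1)$, which lies in $[0,2L]$. By \eqref{eq:sorted},
\[
L^3\AP_i=\text{const}+Q_{d_i}(S_i)-\lambda_i\sum_{x\in S_i}p_x+O(M^6/L).
\]
We now choose
\[
\theta_x=\frac1{wL^3}\Big(\sigma_x+\sum_{i:\,x\in S_i}w_i\lambda_i\Big)\in[-1,1]\qquad(x\in I).
\]
Since $w\le M^2$, it follows that $wL^3\Psi=\text{const}+E(p)+O(M^8/L)$, uniformly in $p$. Each quantity denoted by const is an explicit rational that does not depend on $p$. The error is at most one if $c$ is large enough, and Observation~\ref{obs:linear} completes the proof.
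\end{proof}

\section{Reduction from Maximum Cut}\label{app:cut}

This section proves Proposition~\ref{prop:cut}. We may assume that $G$ has no isolated vertices.

\subsection{Drawing the Graph}

When the vertices are numbered along a line, two edges $\{a,b\}$ and $\{a',b'\}$ \emph{cross} if $a<a'<b<b'$. It is classical that subdivisions can be drawn on a constant number of pages (see \cite{dujmovic}). We give a direct construction because we also need to control the parity of the paths and the depth of nesting.

\begin{lemma}\label{lem:draw}
In polynomial time we can construct a graph $H$ on vertices $1,2,\dots$, with maximum degree at most $2m$, and a partition of its edges into four pages. On each page no two edges cross, and every chain of nested edges has at most $2m$ members. The difference $\mc(H)-\mc(G)$ is known.
\end{lemma}

\begin{proof}
Split each edge of $G$ into two halves. List the vertices of $G$, followed by layers $1,\dots,r$, each of which has one new vertex for each of the $2m$ halves. Join every vertex of $G$ to its halves in layer $1$, and order this layer so that these edges are nested. In consecutive layers, join the two copies of each half. The order of a layer is the reverse of the previous order, changed by at most one adjacent transposition. The edges entering a layer are thus nested, apart from at most one exceptional edge. By bubble sort, $r=O(m^2)$ layers suffice to make the two halves of each edge adjacent in layer $r$. Join them there.

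Put the nested edges entering a layer on page $1$ or $2$, and the exceptional edge on page $3$ or $4$, according to the parity of the layer. Treat the edges inside layer $r$ as if they were the nested edges entering a layer $r+1$. Different groups on one page occupy disjoint stretches of the line, which proves the claims about the pages.

Every edge of $G$ has become a path with $2r+1$ edges. All of them can be cut if the ends of the path are on different sides, and otherwise the maximum is $2r$. Hence $\mc(H)=\mc(G)+2rm$.
\end{proof}

Set $D=1024m$ and $T=6D(|V(H)|+1)$. We build functions $E_1,\dots,E_8$, each a sum of terms. Let $\calZ_0$ be the set of all placements, and let $\calZ_j$ be the set of zeros of $E_j$ in $\calZ_{j-1}$. For $j\le7$, the function $E_j$ will take nonnegative integer values on $\calZ_{j-1}$.

\subsection{The Vertices}

For each vertex $a$ we create two spins $u_a,v_a$ and three other items $y_a,y'_a,y''_a$. Measured from the point $6Da$, their homes are as follows.
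\[
\begin{array}{c|ccccc}
\text{item}&y_a&u_a&y'_a&v_a&y''_a\\\hline
\text{home}&-2D&-D&0&D&2D
\end{array}
\]
Let $S_1$ be the set of spins. Obtain $S_2$, $S_3$ and $S_4$ by adding in turn all $y_a$, all $y'_a$ and all $y''_a$. The first three sets have spacing $d=3D/2$, and $S_4$ has spacing $D$.

Apply Observation~\ref{obs:pin} to $S_1$, with each target equal to the home plus $1/2$, and let $E_1=\Lambda-|S_1|/4$. Every run is a single point, and $(t-\frac12)^2-\frac14=t(t-1)$. So $E_1$ takes nonnegative integer values, and $\calZ_1$ consists of the placements settled on $S_1$. We denote the displacements of $u_a$ and $v_a$ by $\xi_a$ and $\eta_a$.

Let $E_2=\Pi_D(S_1,S_4)$. Each vertex forms one run. Thus $\calZ_2$ imposes exactly the further condition that $y_a,y'_a,y''_a$ occupy their three homes in some order, for every $a$.

To define $E_3$, fix a vertex $a$ and drop its index. Let $y,y',y''$ denote the positions of the three items measured from $6Da$, and put
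\begin{align*}
\varphi(t)&=t^2-d\big(|t+D-\xi|+|t-D-\eta|\big),\\
\Gamma_a&=2\varphi(y)+\varphi(y')-d|y-y'|+\tfrac14Dy-\tfrac34Dy''+2d\eta+d+\tfrac{25}2D^2.
\end{align*}
On $\calZ_2$, the distance between items of different vertices is affine, since their order is fixed. The function $Q_d(S_1)$ is also affine there, since the spins have a fixed order and two possible positions each. Consequently $Q_d(S_2)+Q_d(S_3)$ differs from $\sum_a\Gamma_a$ on $\calZ_2$ by an affine function. We can therefore choose $E_3$, the sum of a term on $S_2$ and a term on $S_3$, to equal $\sum_a\Gamma_a$ on $\calZ_2$. Using
\[
\varphi(\pm2D)=-2D^2\pm d(\xi+\eta),\qquad\varphi(0)=-3D^2+d(\xi-\eta),
\]
we find the following values.
\[
\begin{array}{c|l}
(y,y',y'')/2D&\Gamma_a\\\hline
(-1,1,0)&d(1-\xi+\eta)\\
(0,-1,1)&d(1+\xi-\eta)\\
(-1,0,1)&D^2/2+d(1-\xi-\eta)\\
(1,-1,0)&D^2+d(1+\xi+3\eta)\\
(0,1,-1)&3D^2+d(1+3\xi+\eta)\\
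(1,0,-1)&9D^2/2+d(1+3\xi+3\eta)
\end{array}
\]
All of them are nonnegative integers. The only zeros are $(\xi,\eta)=(1,0)$ in the first row and $(\xi,\eta)=(0,1)$ in the second. Hence $\xi_a+\eta_a=1$ on $\calZ_3$, and each $\xi_a$ can still be chosen freely.

\subsection{The Pages}

We process the pages $\pi=1,2,3,4$ in order, with the spacings $\delta=256,64,16,4$. Let $S'$ be the set of items created before the current page. Their homes are multiples of $4\delta$, and by induction every placement in $\calZ_{2+\pi}$ is settled on $S'$.

Between the homes of $u_a$ and $v_a$ there are at least $2m$ integers congruent to $2\delta$ modulo $4\delta$. Assign distinct ones to the edges of this page at $a$. From left to right, serve first the edges that lead left, shortest first, and then the edges that lead right, longest first. Each edge $e$ thereby receives an arc $[\ell_e,r_e]$. All endpoints are distinct, and any two arcs are nested or disjoint. The \emph{height} of an arc is the number of arcs in a longest nested chain of which it is the outermost member. It is at most $2m$.

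For each height $h=1,2,\dots$ that occurs, we create three sets, all with spacing $\delta$.
\begin{enumerate}
\item Create a \emph{filler} item at each multiple of $\delta$ that lies strictly inside an arc of height $h$ and is not yet a home. Let $U_h$ be the set of all items created so far.
\item For each arc $e$ of height $h$, create an item $z_e$ with home $\ell_e$. Adding these to $U_h$ gives $V_h$.
\item For each arc $e$ of height $h$, create an item $z'_e$ with home $r_e$. Adding these to $V_h$ gives $W_h$.
\end{enumerate}
The points $\ell_e$ and $r_e$ are not already homes. They are not multiples of $4\delta$, and an arc that has one of them in its interior has height greater than $h$.

We claim that the multiples of $\delta$ in an arc $e$ of height $h$ form exactly one run of $W_h$. All of them are homes in $W_h$. The points $\ell_e-\delta$ and $r_e+\delta$ are odd multiples of $\delta$, so they could only be homes of fillers. But an arc containing one of these points meets $e$ and is not contained in $e$. It therefore contains $e$ and has height greater than $h$. This proves the claim.

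Now define
\[
E_{3+\pi}=\sum_h\big(\Pi_\delta(S',U_h)+\Pi_\delta(S',W_h)\big).
\]
By Observation~\ref{obs:settle}, each summand is a nonnegative integer on $\calZ_{2+\pi}$. If all of them vanish, the placement is settled on every $U_h$ and $W_h$. The items of $W_h\setminus U_h$ then occupy the endpoints of the arcs of height $h$. Each stays in its own run, so the claim gives
\begin{equation}\label{eq:ends}
\{p_{z_e},p_{z'_e}\}=\{\ell_e,r_e\}.
\end{equation}
Conversely, keep any settled arrangement of $S'$, put each filler at its home, and choose either order in \eqref{eq:ends} for each $e$. The points $\ell_e$ and $r_e$ lie in one run of every set of this page that contains $z_e$ and $z'_e$. Hence all summands vanish.

Let $\varepsilon_e=1$ if $z_e$ is at $r_e$, and $\varepsilon_e=-1$ if it is at $\ell_e$. We have shown that these signs are defined on $\calZ_7$, and that every combination of values of the $\xi_a$ and $\varepsilon_e$ occurs in $\calZ_7$.

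\subsection{The Objective}

The sets $V_h$ have not been used yet. Fix a page and a height, and consider $Q_\delta(V_h)$ on $\calZ_7$. The items of $U_h$ other than spins occupy a fixed set of positions. So $Q_\delta(V_h)$ depends only on the positions of the spins and of the items $z_e$ of height $h$. Each of these positions takes two values, so any function of one of them is affine in it. The distance between two of these items is affine whenever their order is fixed.

The only pairs whose order is not fixed consist of an item $z_e$ and a spin inside the arc of $e$. If the spin has home $\alpha$ and displacement $\zeta$, the pair contributes
\[
-\delta\,\varepsilon_e(p_{z_e}-\alpha-\zeta)=\delta\,\varepsilon_e\zeta+(\text{a function of }p_{z_e}).
\]
For $e=\{a,b\}$ with $a<b$, the spins inside the arc are $v_a$, $u_b$, and both spins of each vertex in between. Their displacements sum to $b-a+\xi_b-\xi_a$, and $\varepsilon_e(b-a)$ is again affine. Thus some term on $V_h$ equals $\delta\sum_e\varepsilon_e(\xi_b-\xi_a)$ on $\calZ_7$, where the sum is over the arcs of height $h$. We multiply it by the integer $256/\delta$ and sum over all heights and pages. This gives a function $E_8$ with
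\[
E_8=256\sum_{e=\{a,b\},\ a<b}\varepsilon_e(\xi_b-\xi_a)\quad\text{on }\calZ_7,
\qquad\text{so}\qquad\min_{\calZ_7}E_8=-256\,\mc(H).
\]

All coefficients above are computable in polynomial time and have magnitude $m^{O(1)}$. We can therefore compute an integer $B=m^{O(1)}$ that bounds every $|E_j|$ on all placements. Define
\[
E=\sum_{j=1}^8(B+1)^{8-j}E_j.
\]
On $\calZ_7$ we have $E=E_8$. For any other placement, the first nonzero $E_j$ has $j\le7$ and is at least one. Hence
\[
E\ge(B+1)^{8-j}-B\sum_{l=0}^{7-j}(B+1)^l=1.
\]
It follows that $\min E=-256\,\mc(H)$. By Lemma~\ref{lem:draw}, adding a known constant makes this $-256\,\mc(G)$.

Finally, the sets $S_1,\dots,S_4$, followed by the sets $U_h,V_h,W_h$ in order of creation, form a chain of at most $24m+4$ sets. Their spacings do not increase, and each carries one term with a positive integer weight of size $m^{O(1)}$. This proves Proposition~\ref{prop:cut}.\qed

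\section{Lower Bounds on Complexity}\label{app:lower}

We use two standard facts about maximum cut in loopless multigraphs with $m$ edges. It is NP-hard, and under ETH it cannot be solved in time $2^{o(m)}$. Here ETH is the hypothesis that, for some $c_0>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{c_0v})$. The second fact follows from the sparsification lemma \cite{ipz} and the linear size reduction through not-all-equal satisfiability \cite[Chapter~9]{papadimitriou}.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We may assume $\gamma\le1$. Take the instance of Proposition~\ref{prop:cut}, and replace each set of weight $w_i$ by $w_i$ copies of weight one. The energy is unchanged and the instance is still $m^{O(1)}$-bounded. Apply Proposition~\ref{prop:embed} with $n=L^{\lceil4/\gamma\rceil}$. The weights $\omega_i$ are equal, and at most $L+T\le n^\gamma$ samples have a nonzero grade.

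Round each score to the nearest multiple of $L^{-4}$, so that it has $O(\log n)$ bits. This changes the objective of every ranking by at most $2L^{-4}$. Since $n^{-\gamma}\le L^{-4}$ and $w\le L$, an estimate of the new $J$ within $n^{-\gamma}$ gives $\min E=-256\,\mc(G)$ within $4$. This determines $\mc(G)$. A ranking within $n^{-\gamma}$ of the optimum provides such an estimate through its objective value.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grad}]
Let $s$ be the score vector of an instance from the previous proof, and let $f(t)$ be the hinge loss at the scores $ts$. The value $f(0)=\max\Delta$ is attained by listing the samples by increasing grade. The function $f$ is convex, with slopes of absolute value at most $4\|s\|_\infty$. The inner product of $s$ with a subgradient of $J$ at $ts$ is a subgradient of $f$ at $t$. By monotonicity, the mean of these numbers over $t=1/q,2/q,\dots,1$ is within $8\|s\|_\infty/q$ of $f(1)-f(0)$. As $\|s\|_\infty=O(n^3)$, polynomially many subgradients give $f(1)=J$ within $n^{-\gamma}$.
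\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Follow the proof of Theorem~\ref{thm:np} with $\gamma=1$, but keep the weights $w_i$ instead of copying the sets. Then $k=O(m)$ and $n=m^{O(1)}$. An algorithm with running time $2^{o(k)}n^{O(1)}$ would solve maximum cut in time $2^{o(m)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
A binary loss is \textsc{qs}-suitable \cite{qs} if it can be written as $\sum_j\delta_j(r_j)$, where $r_j-1$ is the number of positives before the $j$-th negative, and the differences $\delta_j(r+1)-\delta_j(r)$ are nondecreasing in $j$ and can be evaluated in constant time. For \eqref{eq:family}, telescoping over $j$ shows that we may take
\[
\delta_j(r)=\frac1{Z_1}\sum_{l=r}^{|\calP_1|}l^{\mu}\big((l+j-1)^{-\nu}-(l+j)^{-\nu}\big).
\]
The difference is $r^\mu\big((r+j)^{-\nu}-(r+j-1)^{-\nu}\big)/Z_1$. It needs a constant number of arithmetic operations and powers, and it is nondecreasing in $j$ by convexity of $t^{-\nu}$.

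Now let $k$ be arbitrary. If $\mu=0$, then minimizing $\Psi$ is a linear assignment problem, and it suffices to compute its costs within $n^{-\gamma-1}$.

If $\mu>0$, put $\rho=\mu/(\nu+1)$. In Section~\ref{app:cut}, multiply $D$ and the four page spacings by a fixed positive integer that is at least $\rho$, and keep the multipliers of the terms in $E_8$. The proof is unchanged, except that the optimum is multiplied by this integer. Now $d_i\ge4\rho$ for all $i$. Use the samples of Section~\ref{app:embed} with $A_i=\lfloor\rho L/d_i\rfloor+i<L$, where $L$ is a sufficiently large polynomial in $M$. For $j,t\le M$, Taylor's theorem and $L/A_i=d_i/\rho+O(M^3/L)$ give
\[
\frac{(A_i+j)^\mu}{(L+t)^\nu}=\frac{A_i^\mu}{L^\nu}\left[\Big(1+\frac j{A_i}\Big)^{\mu}-\frac{\nu t}L+\frac{\nu(\nu+1)}{2L^2}\big(t^2-2d_ijt\big)+O\Big(\frac{M^{O(1)}}{L^3}\Big)\right].
\]
By \eqref{eq:sorted}, the measure \eqref{eq:family} therefore equals
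\[
\text{const}+\tau_i\Big(Q_{d_i}(S_i)-\lambda_i\sum_{x\in S_i}p_x+O\big(M^{O(1)}/L\big)\Big),
\]
where
\[
\tau_i=\frac{\nu(\nu+1)A_i^\mu}{2L^{\nu+2}Z_i},\qquad\lambda_i=\frac{2L}{\nu+1}+d_i(|S_i|+1).
\]
Since $A_i^{\mu-\nu}\le Z_i\le L^{O(1)}$, we have $L^{-O(1)}\le\tau_i\le O(L^{-2})$. Put
\[
K=\sum_i\frac{w_i}{\tau_i},\qquad\omega_i=\frac{w_i}{K\tau_i},\qquad
\theta_x=\frac1K\Big(\sigma_x+\sum_{i:\,x\in S_i}w_i\lambda_i\Big).
\]
Then $|\theta_x|\le1$ and $\Delta\in[0,1]$, so the prefix and the tail stay in place as before. Moreover $K\Psi=\text{const}+E(p)$ up to an error of at most one, and $K\le L^{O(1)}$. We compute the constants, weights and scores to a sufficiently small inverse polynomial error, and choose the length of the tail so that $n^{-\gamma}\le1/K$. An estimate of $J$ within $n^{-\gamma}$ then determines $\mc(G)$.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

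Let $n_i(t)$ be the number of members of $\calP_i$ in the first $t$ positions. Put $c_t=1/t-1/(t+1)$ for $t<n$ and $c_n=1/n$. The usual expansion of \textsc{ap} over pairs (see \cite{ramaswamy}) reads
\begin{equation}\label{eq:pairs}
\AP_i=\frac1{|\calP_i|}\sum_{\{x,y\}\subseteq\calP_i}\frac1{\max(\ind(x),\ind(y))}
=\frac1{|\calP_i|}\sum_{t=1}^nc_t\,\frac{n_i(t)\big(n_i(t)+1\big)}2,
\end{equation}
where the first sum includes the pairs with $x=y$.

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
As in Observation~\ref{obs:linear}, we may sort each grade by score. The set of the first $t$ samples is then determined by how many it takes from each grade. By \eqref{eq:pairs} and the identity $\ind(x)=\sum_{t=0}^{n-1}\mathbf1[\ind(x)>t]$, the function $\Psi$ is a sum over $t$ of functions of these count vectors. Minimizing it is a shortest path problem in an acyclic graph with at most $(n+1)^{k+1}$ nodes.
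\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Let $r=\lceil4/\epsilon\rceil+2$. If $n\le r$, we try all rankings. Otherwise we try all choices for the first $r$ positions. For each choice, consider the doubly stochastic matrices $Y=(Y_{xt})$ that assign these positions as chosen. In $\Psi$, replace $\ind(x)$ in the linear part by $\sum_ttY_{xt}$, and replace $n_i(t)$ on the right of \eqref{eq:pairs} by $\sum_{x\in\calP_i}\sum_{t'\le t}Y_{xt'}$. Denote the resulting functions by $\overline\Psi(Y)$ and $\overline\AP_i(Y)$. The relaxed count is at most $\min(t,|\calP_i|)$, so $\overline\AP_i\le1$.

The function $\overline\Psi$ is a convex quadratic, and can be minimized exactly in polynomial time \cite{kozlov}. Let $Y$ be the best solution over all choices. Then $\overline\Psi(Y)\le\min\Psi$.

Independently for each sample, draw $q_x$ with $\Pr[q_x=t]=Y_{xt}$. Sort the samples by $q_x$, breaking ties uniformly at random. Equivalently, sort by $\tilde q_x$, which is uniform on $[q_x-1,q_x]$. Let $\Phi_x$ be the distribution function of $\tilde q_x$. As $Y$ is doubly stochastic, $\sum_y\Phi_y(t)=t$ for all real $t\in[0,n]$. As $\Phi_x$ is continuous, $\EE\,\Phi_x(\tilde q_x)=1/2$. Therefore
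\[
\EE\,\ind(x)=1+\EE\sum_{y\ne x}\Phi_y(\tilde q_x)=1+\EE\,\tilde q_x-\tfrac12=\EE\,q_x,
\]
and the linear part of $\overline\Psi$ is preserved exactly in expectation.

Next take a pair $x,y$, possibly equal. Condition on $q_x$ and $q_y$, and let $t=\max(q_x,q_y)$. If $t\le r$, then $\max(\ind(x),\ind(y))=t$. If $t>r$, this maximum is at least $1+X$, where $X$ counts the other samples whose draws are below $t$. The variable $X$ is a sum of independent indicators with mean at least $t-3$, so
\[
\EE\,\frac1{1+X}=\int_0^1\EE\,z^X\,dz\le\int_0^1e^{-(t-3)(1-z)}\,dz\le\frac1{t-3}\le\frac{r+1}{r-2}\cdot\frac1t.
\]

Let $X_i(t)$ count the samples of $\calP_i$ with $q_x\le t$. Its mean is the relaxed count. Its variance is zero for $t\le r$ and at most $|\calP_i|/4$ otherwise. Using \eqref{eq:pairs} and $\sum_{t>r}c_t=1/(r+1)$, we get
\[
\EE\,\AP_i\le\frac{r+1}{r-2}\cdot\frac1{|\calP_i|}\sum_tc_t\,\EE\,\frac{X_i(t)(X_i(t)+1)}2
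\le\frac{r+1}{r-2}\Big(\overline\AP_i+\frac1{8(r+1)}\Big)\le\overline\AP_i+\epsilon.
\]
Thus $\overline\Psi(Y)\le\min\Psi\le\EE\,\Psi\le\overline\Psi(Y)+\epsilon$. By Observation~\ref{obs:linear}, the number $J_0-\overline\Psi(Y)$ lies in $[J,J+\epsilon]$. Finally, sort each grade of the random ranking by score. This does not increase $\Psi$, and it makes the objective in \eqref{eq:lai} equal to $J_0-\Psi$. The expected objective is therefore at least $J-\epsilon$.
\end{proof}

\end{document}
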